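# Positive path iteration: An exponential lower bound for every interleaving of primal and dual steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Positive path iteration (PPI) solves energy games by repeated Dijkstra-like potential reductions. Cadilhac, Casares and Ohlmann proposed to alternate it with its dual, or to start it from a random potential, and asked how these algorithms behave in the worst case. We construct games with $O(k)$ vertices and edges, and $O(k)$-bit weights, on which every interleaving of primal and dual PPI steps needs more than $2^k$ steps. The same holds for the dynamic variant DPPI. On a related family, PPI remains exponential with constant probability when started from i.i.d. random potentials, whatever their distribution. Finally, strict alternation can take $\Omega(W)$ steps on eight vertices, where $W$ is the largest absolute weight, and $n^{n-O(1)}$ steps on the standard translation of $n$-vertex parity games.

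## 1 Introduction

*Energy games.* Two players, Min and Max, build an infinite path in a weighted graph. Min wants the partial sums of the weights to stay bounded from above. Deciding where she succeeds also decides the threshold problem for mean-payoff games [5], and hence parity games. These problems were very recently placed in polynomial time by a search procedure due to OpenAI; see Comin [7], whose best explicit bound for mean-payoff games is $O(m+n^{58.70})$. The algorithms used in practice are of a different kind, and their worst case is poorly understood.

*Positive path iteration.* Building on the potential reductions of Gurvich, Karzanov and Khachiyan (GKK) [11], Cadilhac, Casares and Ohlmann [6] extracted a common core from the solvers of Schewe [13] and of Benerecetti et al. [3]. This is PPI. Each step raises the potential of a vertex by the weight that Max can collect from it before a negative edge appears.

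They also put forward three variants. The first, DPPI, takes steps that are at least as large. The second, PPI-alt, alternates primal steps with dual ones, in which the players exchange roles. The third starts from a random potential. They asked for superpolynomial lower bounds for PPI and, as a harder problem, for PPI-alt. They also asked whether randomized PPI is subexponential. They knew of no family on which PPI takes a superlinear number of steps.

*Known lower bounds.* The closest result is Friedmann's exponential lower bound for Schewe's algorithm [10]. In the experiments of [6], however, PPI solves Friedmann's games in linearly many iterations, and PPI-alt in two. Van Dijk, Loho and Maat [8] proved an exponential bound for symmetric strategy improvement, which couples the two players through their strategies rather than through a common potential. For the GKK algorithm, random initialization was tested by Beffara and Vorobyov [2], and lower bounds were given by Lebedev [12]. In the other direction, Dorfman, Kaplan and Zwick [9] bound greedy strategy improvement by $O(n2^n)$ iterations.

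### Contributions

*(1) Every interleaving is exponential.* Our main result (Theorem 1) is a single family of games on which every sequence of primal and dual PPI or DPPI steps is exponentially long. The sequence may be chosen adaptively, at random, or with full knowledge of the game. This answers both lower bound questions of [6] and excludes any remedy based on a better schedule. In terms of the number of edges, the bound is optimal up to the constant in the exponent.

The games contain gadgets that slow down any long sequence of steps of one kind. Mixing the two kinds may disable these gadgets, but it also repairs other gadgets, which then take over. The gadgets use a min–max folding map of the type found in the examples of Bezem et al. [4] and Allamigeon et al. [1].

*(2) Randomized initialization.* PPI is exponential in expectation under every exchangeable perturbation, in particular every i.i.d. one (Theorem 9). The distribution may depend on the game.

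*(3) Strict alternation on a fixed graph.* The number of steps of PPI is bounded in terms of the graph alone. We show that this fails for PPI-alt, already on eight vertices, and deduce a superexponential bound on parity games (Theorem 10).

## 2 Preliminaries

A *game* $\mathcal G$ is a finite directed graph without sinks, with edge weights $w$, whose vertices are divided between Min and Max. It has $n$ vertices and $m$ edges. It is *simple* if no simple cycle has sum zero. The *dual* game $\overline{\mathcal G}$ exchanges the players and negates the weights.

For an infinite path, $\mathrm{En}^+$ is the sum of the weights preceding the first negative one, or of all weights if none is negative. We write $\mathrm{En}^+_{\mathcal G}(v)$ for its value from $v$ when Max maximises and Min minimises.

*Steps.* A *potential* is a map $x\colon V\to\mathbb R$. The game $\mathcal G_x$ has weights $w_x(vu)=w(vu)+x(u)-x(v)$. A *primal step* and a *dual step* replace $x$ by
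$$x+\mathrm{En}^+_{\mathcal G_x}\qquad\text{and}\qquad x-\mathrm{En}^+_{\overline{\mathcal G_x}},$$
respectively. A step is *finite* if it sends no vertex to $\pm\infty$. Vertices sent to $\pm\infty$ are removed, together with the corresponding attractor.

PPI repeats primal steps until nothing changes. It terminates, having removed exactly the vertices from which Max can make the partial sums unbounded [6]. PPI-alt alternates primal and dual steps, beginning with a primal one, until no vertex is left.

Starting from $x$ in $\mathcal G$ is the same as starting from $0$ in $\mathcal G_x$, and steps commute with positive scaling. We may therefore describe an instance by rational weights and an initial potential.

*The local rule.* Let $Tx(v)$ be the minimum (for Min) or maximum (for Max) of $w(vu)+x(u)$ over the edges $vu$. Edges attaining it are *best*. A vertex is *negative*, *balanced* or *positive* according to the sign of $Tx(v)-x(v)$. The sign of an edge always refers to $w_x$.

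A finite primal step from $x$ to $x'\ge x$ does not move negative vertices. At the other vertices, the definition of $\mathrm{En}^+$ gives
$$x'(v)=\begin{cases}Tx'(v)&\text{if $v$ belongs to Min,}\\ \max\{w(vu)+x'(u)\mid w_x(vu)\ge0\}&\text{if $v$ belongs to Max.}\end{cases}$$
We use three immediate consequences, and their duals.

- **(R1)** A non-negative vertex remains non-negative, and has a zero edge after the step.
- **(R2)** $Tx\le x'\le\max(x,Tx')$.
- **(R3)** A non-negative vertex is balanced after the step if it belongs to Min, or if one of its best edges after the step was non-negative before. The latter holds if some edge is best both before and after.

## 3 A lower bound for all interleavings

**Theorem 1.** *For every $k\ge2$ there is a simple game with $O(k)$ vertices and edges, and integer weights of $O(k)$ bits, with the following property. In every sequence of $2^k$ primal and dual steps from the zero potential, each step is finite and changes the potential. This remains true if any of the steps are replaced by the corresponding steps of DPPI.*

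*Remark.* On simple games PPI takes $O(n2^m)$ steps. Indeed, negative vertices have never moved, so the next potential is determined by the removed vertices and the set of non-negative edges. The worst case of the best interleaving is therefore $2^{\Theta(m)}$.

### 3.1 Circuits and counters

Our game has two *terminals* $a$ and $b$. The other vertices, called *gates*, form an acyclic graph. An expression such as $\min(u+\alpha,u'+\beta)$ denotes a Min gate with edges of weights $\alpha,\beta$ to $u,u'$. The expression
$$\mathrm{clamp}(z;l,h)=\min(h,\max(l,z))$$
denotes two gates.

The *position* of a potential $x$ is $d=x(a)-x(b)$. The *ideal potential* $\hat x$ agrees with $x$ on the terminals and makes all gates balanced. A vertex is *exact* if $x(v)=\hat x(v)$. The *slack* of an edge leaving a gate is the absolute value of its weight under $\hat x$. It depends only on $d$, and the edge is *optimal* if its slack is zero.

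An interval of positions is *stable* for a set of gates if each of them, and each gate on which they depend, has an edge that is optimal throughout the interval. Then either $\hat x(v)-x(a)$ or $\hat x(v)-x(b)$ is constant on the interval. We say that $v$ *follows* $a$ or $b$, respectively.

*The counter.* Put $D=2k$, $\ell=200$, $R=2^{k+2}\ell$ and $\eta_j=4^{-j}$. Let
$$L_j=60R\cdot2^{k-1-j}\quad(1\le j<k),\qquad L_j=\ell\cdot2^{D-1-j}\quad(k\le j<D),\qquad L_D=0,$$
and $S_j=L_{k+1}+\dots+L_j$. The *counter with offset $\theta$* is the following circuit. It starts from $p_1=a$ and $q_1=b+\theta$. Its *coarse gates* are
$$p_{j+1}=\min(p_j,q_j)+L_j,\qquad q_{j+1}=\max(p_j,q_j)\qquad(1\le j\le k).$$
Write $p=p_{k+1}$ and $q=q_{k+1}$, and add the gates $p^-=\min(p,q-S_D)$ and $q^+=\max(q,p+S_D)$. The *fine gates*, for $k<j\le D$, are those of
$$p_{j+1}=\mathrm{clamp}\big(\min(p_j,q_j)+L_j;\ p^-+S_j,\ p+S_j\big),\qquad q_{j+1}=\mathrm{clamp}\big(\max(p_j,q_j);\ q,\ q^+\big).$$
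All gates defined so far are called *folding gates*.

Set $p'_{D+1}=p_{D+1}$ and $q'_{D+1}=q_{D+1}$. For $j=D,\dots,1$, abbreviate
$$\mathrm{lo}_j=p'_{j+1}-L_j+\eta_j,\qquad\mathrm{hi}_j=q'_{j+1}-\eta_j.$$
For each letter $s\in\{p,q\}$, the *unfolding gates* of level $j$ are
$$s^1_j=\max(\mathrm{lo}_j,s_j),\quad s^2_j=\min(\mathrm{hi}_j,s^1_j),\quad s^3_j=\max(s_j-2\eta_j,s^2_j),\quad s'_j=\min(s_j+2\eta_j,s^3_j).$$
Finally, the *output* is $f=\max(p'_1,a-1)$. A counter is exact if all its gates are.

*Ideal values.* In the next three observations, a gate stands for its ideal value.

**(F1)** Since $q\ge p^-+S_D$ and $p+S_D\le q^+$, an induction on $j$ shows that each fine clamp returns its first argument. Hence $\delta_j=p_j-q_j$ satisfies
$$\delta_1=d-\theta,\qquad\delta_{j+1}=L_j-|\delta_j|.$$

**(F2)** A *kink of level $j\le D$* is a position where $\delta_j=0$. Each nonzero $L_j$ exceeds the sum of the later ones, so these kinks are the numbers $\theta\pm L_1\pm\dots\pm L_{j-1}$.

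The *coarse kinks*, of level at most $k$, are thus $\theta+60R\nu$ for integers $|\nu|<2^{k-1}$. Those with $\nu$ odd have level $k$ and are called *centres*. The remaining kinks lie at distances $\ell,2\ell,\dots,(2^k-1)\ell$ on both sides of each centre. They span a closed interval, the *cluster* of that centre.

Outside the clusters $q-p>S_D$, so $p^-=p$ and $q^+=q$, and therefore $p_{j+1}=p+S_j$ and $q_{j+1}=q$ for $j>k$. Inside a cluster, $p^-=q-S_D$ and $q^+=p+S_D$.

An interval with no kink in its interior is therefore stable for the folding gates. On it, $p_j$ and $q_j$ follow different terminals. For the coarse gates, only coarse kinks matter.

**(F3)** A position is *regular* if it is at distance at least $4$ from every kink. Then $|\delta_j|\ge4$ for all $j\le D$. By construction $|s'_j-s_j|\le2\eta_j$ at every level, which gives
$$\mathrm{lo}_j-\min(p_j,q_j)\in[\tfrac12\eta_j,\tfrac32\eta_j],\qquad\max(p_j,q_j)-\mathrm{hi}_j\in[\tfrac12\eta_j,\tfrac32\eta_j].\tag{1}$$
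At a regular position, each unfolding gate therefore has exactly one optimal edge:

- if $s_j$ is the lower of $p_j,q_j$, these edges are $s'_j\to s^3_j\to s^2_j\to s^1_j\to p'_{j+1}$;
- if $s_j$ is the higher, they are $s'_j\to s^3_j\to s^2_j\to q'_{j+1}$ and $s^1_j\to s_j$.

All four gates follow the same terminal as $s_j$. The only optimal edge of $f$ leads to $p'_1$. Intervals of regular positions are thus stable for the whole counter.

### 3.2 The game

For $0\le g<120$, *group $g$* consists of twenty counters, with offsets $gR+10\mu$ for $0\le\mu<20$. The terminal $a$ belongs to Min and has an edge of weight $c=5+\eta_D/4$ to every output.

We add a *mirror image* of every counter, obtained by exchanging the players, negating the weights and exchanging $a$ with $b$. The terminal $b$ belongs to Max and has an edge of weight $-c'$ to every mirror output, where $c'=5+\eta_D/2$.

Every cycle visits a terminal, and the edges leaving gates have weights in $\eta_D\mathbb Z$. Hence the game is simple. From now on we only use that $c,c'\in[5,5.5]$. Mirroring and negating a potential preserves its position and exchanges the two kinds of steps, so each statement below has a mirror version.

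Initially $x(b)=0$, $x(a)=-R/2-1$, and all gates are exact. We write $x_t$ and $d_t$ for the potential and position after $t$ finite steps.

**Lemma 2 (Terminals).** *A dual step does not move $a$, and a finite primal step raises it by at least $4$. Symmetrically, a primal step does not move $b$, and a finite dual step lowers it by at least $4$.*

*Proof.* We show at the same time that $a$ stays non-negative, as it is initially.

Consider a dual step. A non-positive edge from $a$ is zero, so it leads to an output with $x(f)=x(a)-c<x(a)-1$. This output is positive and does not move. Hence $a$ does not move either. Any output that moves ends up balanced, and so at least at $x(a)-1$. Thus $a$ remains non-negative.

In a primal step, (R2) gives $x'(f)\ge x(a)-1$ for all outputs. So $x'(a)\ge x(a)+c-1$, and $a$ remains non-negative by (R1). ∎

A *round* is a block of consecutive steps that contains both kinds. A property holds *after $r$ rounds* if it holds at all times following $r$ disjoint rounds, for as long as the stated hypotheses hold.

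**Lemma 3 (One gate).** *Suppose that, during some period, the successors of a gate $v$ are exact and one fixed edge of $v$ is optimal.*

1. *If $x(v)\le\hat x(v)$ before a primal step, or $x(v)\ge\hat x(v)$ before a dual step, then $v$ is exact after it. In particular, once exact, $v$ stays exact.*
2. *If the positions lie in an interval that is stable for $v$, then $v$ is exact after two rounds.*

*Proof.* Here $Tx(v)=\hat x(v)$, so the first item is (R3). For the second, assume by symmetry that $v$ follows $a$. Then $\hat x(v)$ never decreases, and it is unchanged by dual steps. So $x(v)\le\hat x(v)$ holds from the first dual step on, and the next primal step makes $v$ exact. ∎

### 3.3 Repairing a counter

Lemma 3 repairs a circuit one layer at a time. To keep the game of linear size, we need to repair a whole counter in a constant number of rounds.

**Lemma 4 (Coarse gates).** *Suppose that, during some period, the positions lie in an interval containing a single coarse kink $\kappa$ of a counter. Suppose also that initially $d\le\kappa$ and the coarse gates are exact. Then they are exact while $d\le\kappa$, and again two rounds after $d$ first exceeds $\kappa$.*

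*Proof.* Let $j$ be the level of $\kappa$. By Lemma 3, all coarse gates are exact while $d\le\kappa$, and $p_j,q_j$ and the earlier gates are exact throughout.

Once $d_t>\kappa$, let $J_t$ be the interval with endpoints $x_t(p_j)$ and $x_t(q_j)$. Its upper endpoint follows $a$ and its lower endpoint follows $b$, so $J_t$ grows with $t$. By (R1), each of $x(p_{j+1})-L_j$ and $x(q_{j+1})$ is an endpoint of $J_t$ just after the crossing. In later steps, each either stays put or becomes an endpoint again. Both therefore remain in $J_t$, and
$$y_t:=x_t(p_{j+1})-x_t(q_{j+1})\ge L_j-|\delta_j(d_t)|=\delta_{j+1}(d_t).$$
Before the crossing, this holds with equality.

Regard $\delta_{j+1},\dots,\delta_k$ as functions of the first of them. They have no zero in $[L_j,\infty)$. They have none in $[\delta_{j+1}(d_t),L_j]$ either, since that would give a second coarse kink between $d_t$ and $\kappa$. Their signs at $y_t$ are thus independent of $t$.

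By (R3), applied level by level, the later coarse gates keep their best edges and stay balanced. They are exact as soon as $p_{j+1}$ and $q_{j+1}$ are, which takes two rounds by Lemma 3. ∎

The fine clamps, and the gates $s^3_j$ and $s'_j$, do not alter ideal values at regular positions. Their purpose is the next lemma, proved in Appendix A.

**Lemma 5 (Fast repair).** *Suppose that, during some period, the positions lie in an interval $I$ of regular positions of a counter. Let $U$ be its set of unfolding gates or, if $I$ avoids its clusters, its set of fine gates. Suppose that all successors of $U$ outside $U$ are exact throughout the period.*

1. *Whatever their initial potentials, the gates of $U$ are exact after ten rounds.*
2. *If all steps are primal and no gate of $U$ is initially negative, they are exact after six steps.*

### 3.4 Steps of one kind are slow

**Lemma 6 (Barrier).** *Suppose that a counter is exact at a regular position $d$, and let $\kappa>d$ be its next kink. Then a primal step is finite and ends at a position at most $\kappa+6$.*

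*Proof.* We bound $\mathrm{En}^+$ in $\mathcal G_x$. It vanishes at $b$ by Lemma 2.

An optimal edge joins two vertices following the same terminal. For the unfolding gates and the output, this is (F3). For a folding gate, any other edge has a slack of slope $\pm1$ on a neighbourhood of $d$, so its slack cannot vanish at $d$. All gates of the counter are balanced, so by induction $\mathrm{En}^+$ vanishes at those following $b$.

Let $j$ be the level of $\kappa$. Then $|\delta_j|=\kappa-d$, and the lower of $p_j,q_j$, say $s_j$, follows $a$. Consider the path that goes from $a$ to the output, follows optimal edges to $s^2_j$, and then moves to $q'_{j+1}$, which follows $b$. By (F3), each Max gate on it has no other non-negative edge.

The first edge of this path has weight at most $c+\frac12\le6$. The last has weight $\mathrm{hi}_j-\mathrm{lo}_j\le\kappa-d$, and all others are zero. So $\mathrm{En}^+(a)\le6+\kappa-d$. As the gates form an acyclic graph, $\mathrm{En}^+$ is finite everywhere. ∎

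Call $[iR-R/2,\,iR+R/2)$ *window $i$*. All kinks of group $g$ lie within $R/4$ of the midpoints of the windows $g+60\nu$, with $|\nu|<2^{k-1}$. For $\nu$ even, each of its counters has a single kink there. For $\nu$ odd, each has a cluster there, and we say that the group *owns* the window.

If a group owns window $i$, its first kink in that window is $\kappa_0=iR-(2^k-1)\ell$. Its kinks in $[\kappa_0,iR)$ are $\kappa_0,\kappa_0+10,\kappa_0+20,\dots$, and they belong to its twenty counters in cyclic order.

**Lemma 7.** *Suppose that this group is exact at a position $d\le\kappa_0-4$, and has no kink in $[d-4,\kappa_0)$. Then $2^k$ consecutive primal steps are all finite, and leave the position below $iR$.*

*Proof.* We show by induction that each step is finite and satisfies
$$d_{t+1}\le\max(d_t,\kappa_0)+20.\tag{2}$$
This suffices, since $20\cdot2^k+14<(2^k-1)\ell$.

Assume (2) for the steps made so far, and fix a counter of the group. By (R1) its gates are non-negative, so $x\le\hat x$ on them. No coarse kink is met, so its coarse gates stay exact. The position is approaching a centre, so $q$ follows $b$ and does not move. We say that step $t$ *crosses* $\kappa$ if $d_t\le\kappa<d_{t+1}$.

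*The folding gates are exact, except just after a step crossing a kink of the counter.* Other steps preserve their exactness by Lemma 3. Suppose that they are exact at time $t$, and that step $t$ crosses a kink $\kappa$ of level $j$. By (2), no other kink of the counter lies in $[d_t,d_{t+2}]$.

First, $p_j$, $q_j$ and the fine gates on which they depend are exact at time $t+1$. This follows from Lemma 3 unless $\kappa$ is the first kink of the cluster, where $p^-$ and $q^+$ change their optimal edges. In that case $j=D$. The gates computing $q_{k+2},\dots,q_D$ keep their ideal values, so they stay exact because $x_t\le x_{t+1}\le\hat x_{t+1}$. The Min gate $p^-$ stays exact by (R3), and Lemma 3 applies to the gates computing $p_{k+2},\dots,p_D$. In both cases, the gate $\min(p_j,q_j)+L_j$ is also exact by (R3).

Next, at time $t+1$ each Max folding gate has a non-negative edge that is optimal on $[d_{t+1},d_{t+2}]$:

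- The gates $\max(p_j,q_j)$ and $q^+$ are non-negative and have exact successors.
- Any other gate $\max(p_{j'},q_{j'})$ had a single non-negative edge at time $t$. That edge is still zero and still optimal.
- In a gate $\max(l,z)$ of a clamp, the edge to $z$ is always optimal, and it stays zero if $l$ does not move. The bound $l$ is $q$ or a shift of $p^-$. Only the latter can move, and only when $\kappa$ is the first kink. In that case $z$ is exact at time $t+1$.

By (R3) and induction along the circuit, all folding gates are exact at time $t+2$.

*The counter is exact at every regular position more than $180$ beyond the last kink $\kappa$ it crossed.* Let step $t$ be the crossing, and let $t'\ge t+2$ be minimal with $d_{t'}\ge\kappa+4$. Then $d_{t'}\le\kappa+40$. Six more steps make the unfolding gates exact, by Lemma 5(2), and a seventh makes the output exact. By then the position is at most $\kappa+180$.

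We can now bound the next step, from a position $d$. Let $\kappa$ be the least kink of the group with $\kappa\ge d+4$. Then $\kappa=\kappa_0$ or $\kappa<d+14$. If $\kappa$ is the first kink of its cluster, all positions so far were regular for its counter, which has stayed exact. Otherwise the preceding kink of that counter is $\kappa-200<d-180$, and the counter is again exact. Lemma 6 gives (2). ∎

### 3.5 Proof of Theorem 1

Consider any $N<2^k$ finite steps. We must show that the next step is finite, whichever its kind. We prove the following by induction on $i$, for $0\le i\le2^k$.

> $(E_i)$ Whenever the position is in window $i-1$, the group owning window $i$ and its mirror image are exact.

Each window in this range has exactly one owner. By Lemma 7 and its mirror version, $(E_i)$ has two consequences.

- A step from window $i-1$ is finite and ends in window $i-1$ or $i$. So no window is skipped. Let $\tau_i$ be the time of arrival in window $i$, with $\tau_{-1}=0$.
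- The steps between times $\tau_i-1$ and $\tau_{i+1}$ are not all of one kind. So the steps between $\tau_{i-1}$ and $\tau_{i+1}$ form a round.

Assume $(E_0),\dots,(E_{i-1})$ and that window $i-1$ is reached. Fix a counter in the group owning window $i$; mirror counters are treated in the same way. If $i<60$, all positions up to the end of window $i-1$ lie in one interval of regular positions, and the counter stays exact.

Let $i\ge60$. We claim that the coarse gates are exact at time $\tau_{i-61}$. If $i<120$, no kink has been met by then. If $i\ge120$, they are exact at time $\tau_{i-121}$ by $(E_{i-120})$. The only coarse kink met since then is the centre in window $i-120$, so Lemma 4 makes them exact from $\tau_{i-115}$ on.

The next kink lies in window $i-60$. From time $\tau_{i-59}$ until window $i-1$ is left, the positions lie in an interval of regular positions that avoids the clusters. In this period the following gates become exact in turn.

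| Gates | Rounds needed | Reason |
|---|---|---|
| coarse gates | 2 | Lemma 4 |
| $p^-$ and $q^+$ | 2 | Lemma 3 |
| fine gates | 10 | Lemma 5 |
| unfolding gates | 10 | Lemma 5 |
| output | 2 | Lemma 3 |

These 26 rounds are completed by time $\tau_{i-7}$, which proves $(E_i)$.

After $N$ steps the position is in a window of index at most $N-1$, so the next step is finite. It changes the potential by Lemma 2.

The game has 4800 counters, mirror images included, each of size $O(k)$. Reducing by the initial potential and multiplying by $4^{D+1}$ gives integer weights of $O(k)$ bits.

It remains to treat DPPI. Subdivide each edge between two vertices of the same player by a vertex of the other player, putting weight zero on the second half. The new vertex always moves exactly as its successor does, so the steps act on the old vertices as before. The following lemma, proved in Appendix B, applies to this game, to its dual and to their potential reductions. ∎

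**Lemma 8.** *On a simple game in which every edge joins vertices of different players, DPPI and PPI assign the same potential.*

## 4 Randomized initialization

A random potential $\xi$ is *exchangeable* if its distribution is invariant under permutations of the vertices.

**Theorem 9.** *For every $k\ge2$ there is a simple game with $O(k)$ vertices and edges, and integer weights of $O(k)$ bits, such that for every exchangeable $\xi$, PPI started from $\xi$ takes more than $2^k$ steps with probability at least $1/16$.*

The idea is to hold $a$ back until the perturbation has been erased. We use a chain in the spirit of Friedmann's deceleration lane [10].

*Proof.* Keep only the terminals and group $0$, without mirror images. Let $\kappa_0$ be the smallest kink of the group, and put $h=\kappa_0-20$. A path in a counter has at most $\Delta=6D+2$ gates. Put $N=\Delta+2$, so that $N\eta_D\le1$. With $r_0=a$, add the gates
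$$r_i=\max(r_{i-1},\ b+h+i\eta_D)\qquad(1\le i\le N),$$
and an edge of weight $c$ from $a$ to $r_N$.

Give the Max vertex $b$ edges of weight zero to new *loop vertices*, each carrying only a loop of weight $-1$. We take as many loop vertices as there are other vertices. The game is simple. Max wins from $a$ by always returning to it, so PPI cannot stop while $x(a)$ is finite.

The base potential is $0$ on $b$ and the loop vertices, $h$ on $a$, and ideal on the gates. As before, it is absorbed into the weights, which are then scaled to integers. We analyse the run from the base potential plus $\xi$.

Order the vertices by $\xi$, breaking ties at random. The order is uniform. So with probability at least $\frac12\cdot\frac18$, the maximum of $\xi$ is attained at a loop vertex and
$$\xi(a)\le\xi(r_1)\le\xi(b),\qquad\xi(r_2)\le\xi(b).$$
Assume this, and shift $\xi$ so that its maximum is $0$. The first step takes $b$ to $0$, where it stays. By (R2), the gates never exceed their ideal values for the terminal values $\max(h,x(a))$ and $0$.

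Call $r_i$ *settled* if $x(r_i)=h+i\eta_D$. A step is finite whenever some edge $r_ir_{i-1}$ is negative, because Min can move from $a$ to $r_N$.

Initially $r_1a$ is negative, while $r_1b$ and $r_2b$ are non-negative. After one step, $r_1$ and $r_2$ are therefore settled, and $x(r_i)\le h+i\eta_D$ for all $i\ge1$. After two steps, $r_2,\dots,r_N$ are settled. They remain so until the first time $\tau\ge2$ with $x(a)\ge h$.

If $r_i,\dots,r_N$ are settled and $i<N$, then the next step is finite and leaves $r_{i+1},\dots,r_N$ settled. So $r_N$ is settled until time $\tau+\Delta$. From time $\tau$ until then, the position lies in $[h,h+7]$ and $x\le\hat x$ on the gates. By Lemma 3(1), applied layer by layer, the group is exact at time $\tau+\Delta$.

The proofs of Lemmas 5(2), 6 and 7 use only three facts about the rest of the game:

- $b$ does not move;
- $a$ is a Min vertex with edges of weight $c$ to the outputs;
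- $\mathrm{En}^+$ is finite everywhere once it is finite at the terminals.

All three hold here, so the next $2^k$ steps are finite. ∎

For i.i.d. perturbations, $k$ disjoint copies give a game of size $O(k^2)$ on which the probability is at least $1-(15/16)^k$. Restarting with fresh perturbations therefore does not make PPI polynomial.

## 5 Strict alternation on eight vertices

We consider parity games with priorities on edges. The standard translation of an $n$-vertex parity game gives weight $(-n)^\pi$ to an edge of priority $\pi$.

**Theorem 10.**

1. *There are simple games with eight vertices and weights bounded by $W$ in absolute value on which PPI-alt takes $\Omega(W)$ steps. After any exchangeable perturbation, the bound still holds with probability at least $1/8!$.*
2. *For every odd $n\ge13$ there is a parity game with $n$ vertices and consecutive priorities on whose standard translation PPI-alt takes at least $n^{n-10}-3$ steps.*

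Fix an integer $B\ge10$. The vertices are $z_i$ and $u_i$ for $i\in\mathbb Z/4$, and Max owns $z_0,z_2,u_1,u_3$. The weights are as follows.

| | $z_iz_{i+1}$ | $z_iu_i$ | $u_iz_{i+1}$ | $u_iz_{i+2}$ |
|---|---|---|---|---|
| $i$ even | $-B$ | $1$ | $1$ | $-B^3$ |
| $i$ odd | $-B$ | $-B$ | $-B$ | $B^2$ |

They are powers of $-B$, so the game is simple. A potential is *ready*, with *gap* $x(z_0)-x(z_1)$, if:

- $z_0$ and $z_1$ are negative;
- $z_3$ and $u_2$ are non-negative;
- $u_0$ is non-negative or $x(u_0)=x(z_1)$;
- the edges $u_3z_0$, $u_1z_3$ and $z_2u_2$ are non-negative, and $z_2z_3$ is negative.

**Lemma 11.** *From a ready potential with gap $\Gamma$, PPI-alt takes at least $\Gamma/B^3-3$ steps.*

*Proof.* Write $H=x(z_0)$ and $L=x(z_1)$, and assume $H-L\ge3B^3$. The primal step fixes $z_0$ and $z_1$, and the rest of the graph is acyclic. The local rule gives the middle column below, for some $\lambda\in\{0,1\}$.

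After this step, $z_1$ and $z_2$ are positive. The only non-positive edges of $z_3$ and $u_2$ are $z_3u_3$ and $u_2z_0$. The dual rule then gives the last column.

| | after the primal step | after the dual step |
|---|---|---|
| $z_0$ | $H$ | $L+\lambda+1$ |
| $u_0$ | $L+\lambda$ | $L+\lambda$ |
| $z_1$ | $L$ | $L$ |
| $u_1$ | $H+B^2-2B$ | $H-B^3-B+1$ |
| $z_2$ | $H-B^3+1$ | $H-B^3+1$ |
| $u_2$ | $H-B^3$ | $L+\lambda+1-B^3$ |
| $z_3$ | $H-2B$ | $L+B^2-B$ |
| $u_3$ | $H-B$ | $L+B^2$ |

In the last column, $z_2,z_3$ are negative and $z_1,u_0,u_2$ are non-negative. The edges $u_1z_2$, $u_3z_1$ and $z_0u_0$ are zero, and $z_0z_1$ is negative. After shifting indices by two, the potential is thus ready again. Its gap has dropped by less than $2B^3$. ∎

*Proof of Theorem 10.* (1) Take $B=10$ and an integer $\Gamma\ge4B^3$. Suppose that
$$x(z_2)>x(z_0)>x(z_3)>x(u_i)>x(z_1)\quad\text{for all }i,$$
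each difference being at least $\Gamma$.

The primal step fixes $z_0,z_2,z_3,u_0$. It takes $u_1,z_1,u_2,u_3$ to $x(z_2)-B$, $x(z_2)-2B$, $x(z_3)+1$ and $x(z_0)-B$, respectively. Now $z_0,z_3,u_0,u_3$ are positive. The dual step takes $u_2,z_2,u_1,z_1$ to $x(z_3)$ plus $1$, $2$, $B^2$ and $B^2-B$, respectively. The result is ready, with gap at least $\Gamma-B^2$.

Reduce the game by the potential taking the values $4\Gamma,3\Gamma,2\Gamma,\Gamma,0$ in the order above. Its weights are bounded by $5\Gamma$, and Lemma 11 gives $\Omega(\Gamma)$ steps. With probability at least $1/8!$, an exchangeable perturbation weakly respects the same order, and then no difference decreases.

(2) Take $B=n$ and $\pi=n-7$. Add two vertices $o$ and $o'$, and the following edges:

- a loop at $o$ and an edge $z_0o'$, both of weight $-B$;
- edges $z_0o$ and $z_2o$ of weight $B^\pi$;
- an edge $o'o$ of weight $B^{\pi+2}$.

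Add $n-10$ isolated loops carrying the unused priorities below $\pi+2$.

From the zero potential, the primal step takes $z_0,z_2$ to $B^\pi$, takes $u_1,u_3$ to $B^2$, and takes $o'$ to $B^{\pi+2}$. It leaves $z_1,z_3,u_0,u_2,o$ at $0$. Each of the eight original vertices except $z_2$ is now positive. The dual step removes $o$ and $o'$, and lowers $z_2$ to $1$. The potential is then ready with gap $B^\pi$, and Lemma 11 applies. ∎

## 6 Conclusion and future work

No interleaving of primal and dual PPI or DPPI steps is subexponential in the worst case, and neither is PPI with an exchangeable random start. We made no attempt to optimise the constants in Theorems 1 and 9, which are large. Our results concern the algorithms as defined in [6]. The original algorithms of [3,13] include further updates, which we have not analysed.

*Parity games.* Theorem 10 applies to parity games, but our counters rely on large weights that cancel along cycles.

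**Question 1.** Does Theorem 1 hold for standard translations of parity games?

*Other steps.* Lemma 6 needs certain edges of Max to be slightly negative. A step of simple value iteration [5] may make them non-negative.

**Question 2.** Does an exponential lower bound survive when such steps may also be interleaved?

## References

1. Allamigeon, X., Benchimol, P., Gaubert, S., Joswig, M.: Log-barrier interior point methods are not strongly polynomial. SIAM J. Appl. Algebra Geom. 2(1) (2018)
2. Beffara, E., Vorobyov, S.: Is randomized Gurvich–Karzanov–Khachiyan's algorithm for parity games polynomial? Technical report, Uppsala University (2001)
3. Benerecetti, M., Dell'Erba, D., Mogavero, F.: Solving mean-payoff games via quasi dominions. Inf. Comput. 297 (2024)
4. Bezem, M., Nieuwenhuis, R., Rodríguez-Carbonell, E.: Exponential behaviour of the Butkovič–Zimmermann algorithm for solving two-sided linear systems in max-algebra. Discrete Appl. Math. 156(18) (2008)
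5. Brim, L., Chaloupka, J., Doyen, L., Gentilini, R., Raskin, J.-F.: Faster algorithms for mean-payoff games. Formal Methods Syst. Des. 38(2) (2011)
6. Cadilhac, M., Casares, A., Ohlmann, P.: Fast value iteration: A uniform approach to efficient algorithms for energy games. In: TACAS (2025). arXiv:2110.07346
7. Comin, C.: Explicit strongly polynomial bounds for mean-payoff and parity games. arXiv:2612.09645 (2026)
8. van Dijk, T., Loho, G., Maat, M.: The worst-case complexity of symmetric strategy improvement. In: CSL (2024)
9. Dorfman, D., Kaplan, H., Zwick, U.: Improved bounds for strategy improvement algorithms for energy games. In: ESA (2026)
10. Friedmann, O.: An exponential lower bound for the latest deterministic strategy iteration algorithms. Log. Methods Comput. Sci. 7(3) (2011)
11. Gurvich, V., Karzanov, A., Khachiyan, L.: Cyclic games and an algorithm to find minimax cycle means in directed graphs. USSR Comput. Math. Math. Phys. 28 (1988)
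12. Lebedev, V.: Exponential examples of solving parity games. Comput. Math. Math. Phys. 56 (2016)
13. Schewe, S.: An optimal strategy improvement algorithm for solving parity and payoff games. In: CSL (2008)

## A Fast repair: proof of Lemma 5

### A.1 Four properties of the gates

An *exit* is a successor of $U$ outside $U$. An edge leaving a gate of $U$ is *mixed* if its endpoints follow different terminals on $I$, and *pure* otherwise. A gate is *guided* if it has a pure edge of slack at most $1$ to an exit. Both choices of $U$ have the following properties.

- **(G1)** Mixed edges have slack greater than $2$ on $I$.
- **(G2)** Every path of four gates in $U$ contains a guided Min gate and a guided Max gate.
- **(G3)** A pure edge inside $U$ is optimal or leads to a guided gate of the other player.
- **(G4)** Suppose that the exits are exact, and that each gate of $U$ following a given terminal has a pure zero edge. Then, at each of these gates, some optimal edge is best among the pure edges.

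*Fine gates.* By (F2), the mixed edges go from $\min(p_j,q_j)+L_j$ to $q_j$ and from $\max(p_j,q_j)$ to $p_j$. Their slack is $|\delta_j|\ge4$. All other edges are optimal, and both gates of every clamp are guided. The four properties follow.

*Unfolding gates.* The mixed edges are $s^2_j\to q'_{j+1}$ when $s_j$ is the lower of $p_j,q_j$, and $s^1_j\to p'_{j+1}$ when it is the higher. By (1), their slack is at least $4-3\eta_j>2$. This is (G1).

The gates $s^3_j$ and $s'_j$ are guided by their edges to $s_j$, of slack at most $\frac72\eta_j<1$. This gives (G2).

The only non-optimal pure edge inside $U$ is $s^2_j\to s^1_j$, when $s_j$ is the higher. In that case $s^1_j$ is guided, which gives (G3).

For (G4), consider at each level the $s_j$ following the given terminal. We show by downward induction that $|x(s'_j)-x(s_j)|\le2\eta_j$. By the induction hypothesis, the part of (1) concerning this terminal holds for $x$. The zero edges then place $x(s^1_j)$ and $x(s^2_j)$ within $\frac32\eta_j$ of $x(s_j)$. They give
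$$-2\eta_j\le x(s^3_j)-x(s_j)\le\tfrac32\eta_j,$$
and hence the bound on $s'_j$. These inequalities also show that the edges listed in (F3) are best among the pure edges.

### A.2 Convergence

We prove item (1), and then indicate the changes for item (2). Let $t_0$ be the start of the period.

*Rounds 1–4: mixed edges become irrelevant.* On $U$ and its exits, put
$$\mathrm{top}_t=\max(\hat x_{t_0},\hat x_t),\qquad\mathrm{bot}_t=\min(\hat x_{t_0},\hat x_t).$$
By Lemma 2, $\mathrm{top}_t$ is the ideal potential for the terminal values $x_t(a)$ and $x_{t_0}(b)$, whose difference lies in $I$. So it is non-decreasing in $t$, and $T\,\mathrm{top}_t=\mathrm{top}_t$ on $U$.

Suppose that $Tx_t(v)\le\mathrm{top}_t(v)+1$ from some time on. By (R2) and its dual, $x_t(v)\le\mathrm{top}_t(v)+1$ from the next dual step on. The supposition holds at guided Min gates, and at any gate whose successors already satisfy this upper bound. The same reasoning applies to lower bounds, with primal steps and guided Max gates. By (G2), after four rounds,
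$$\mathrm{bot}_t-1\le x_t\le\mathrm{top}_t+1\quad\text{on }U.\tag{3}$$

The ideal values of the endpoints of a mixed edge move in opposite directions. By (3), its current weight is thus within $2$ of a number lying between its ideal weights at times $t_0$ and $t$. By (G1), the mixed edges of Max are from now on strictly negative, and those of Min strictly positive.

Mixed edges therefore do not affect the sign of any gate. They never attain the value in the local rule either, since an edge that does so is zero after the step. We may delete them. By symmetry, we consider only the gates following $a$.

*Round 5: guided Max gates stop falling.* Let $e=x-\hat x$. By (3), $e\le1$ on the gates under consideration. A primal step raises their ideal values by at least $4$. So any gate with $e\ge-1$ after the step has moved, and is non-negative.

Let $X$ consist of the gates with $e\ge-1$, the guided Max gates and the exits following $a$. We make two claims.

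- *Each Max gate of $U$ in $X$ has a non-negative edge into $X$.* If $e(v)<-1$, the edge guiding $v$ is positive. Otherwise $v$ has a non-negative edge $vu$, and then $e(u)\ge e(v)\ge-1$.
- *All edges of a Min gate of $U$ in $X$ are non-negative and lead into $X$.* They are non-negative because the gate is. Along an optimal edge $vu$ this gives $e(u)\ge e(v)\ge-1$. The other edges lead to exits or are covered by (G3).

Dual steps do not move the exits following $a$. By induction along the circuit, they move no vertex of $X$, so both claims persist until the next primal step. That step produces a new set $X$, which again contains all guided Max gates. These gates are therefore *firm* from now on: they are never negative and never fall.

*Rounds 6–8: all gates become firm.* Suppose that the successors of a gate never fall. The next dual step does not move them, so it leaves the gate positive or makes it balanced. From then on the gate is firm. By (G2), all gates are firm after three more rounds.

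*Rounds 9–10: all gates become exact.* After the next primal step, each gate has a zero edge by (R1). By (G4), each Max gate then has a non-negative optimal edge. Dual steps move none of these gates. After one more primal step, (R3) and induction along the circuit make them all exact, and they stay exact. This proves item (1).

For item (2), the gates are always non-negative by (R1), so $x\le\hat x$ on $U$. This gives the upper bound in (3). The lower bound needs only four primal steps, after which the mixed edges may be deleted. The argument for rounds 9–10 then applies to the gates following either terminal, and takes two more steps. ∎

## B Comparison between DPPI and PPI: proof of Lemma 8

We recall what is needed of the computation of the DPPI potential $\varphi$ in [6]. It maintains a set $F$, initially the non-negative vertices, with $\varphi=0$ outside $F$. For $v\in F$, the current weight of an edge $vu$ is $w(vu)$ if $u\in F$, and $w(vu)+\varphi(u)$ otherwise. The *escape value* of $v$ is the minimum (for Min) or maximum (for Max) of its non-negative current weights, where those of edges into $F$ count as $\infty$.

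While some escape value is finite, a vertex with finite escape value is removed from $F$ and receives that value as $\varphi$. A Min vertex is removed only when its escape value equals the minimum $\sigma$ over $F$. The vertices never removed receive $\infty$. It is proved in [6] that $\varphi\ge\mathrm{En}^+$. We prove the converse.

The quantity $\sigma$ never decreases. Indeed, when $u$ is removed, an originally non-negative edge into $u$ gets a current weight of at least $\varphi(u)\ge\sigma$. An originally negative edge from $F$ belongs to Max and can only raise an escape value. Consequently every non-negative Min vertex satisfies $\varphi(v)\le w(vu)+\varphi(u)$ on all its edges.

Now consider the removal of a Max vertex $v$. Its successors outside $F$ belong to Min, so they satisfy $\varphi\le\sigma$. An originally negative edge to one of them has current weight below $\sigma$. Hence the escape value of $v$ is attained by an originally non-negative edge, with $\varphi(v)=w(vu)+\varphi(u)$.

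Let Max play these edges. On the vertices never removed, let him play non-negative edges staying among them. If a resulting play from $v$ reaches a negative vertex, it does so along non-negative edges of total weight at least $\varphi(v)$. Otherwise it uses non-negative edges forever, and its sum is infinite because the game is simple. Thus $\mathrm{En}^+\ge\varphi$. ∎
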